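\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\F{{\mathbf{F}}}
\def\PP{{\mathbf{P}}}
\def\EE{{\mathbb{E}}}
\def\cA{{\mathcal{A}}}
\def\cG{{\mathcal{G}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On the Exact List Size of Random Linear\\ Rank Metric Codes near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest list size $L$ of a random $\F_q$-linear rank metric code in $\F_q^{m\times n}$ at a fixed decoding radius $0<\rho<1$, when $n/m$ tends to a constant $0<b\le 1$. Put $h=\rho+b\rho-b\rho^2$ and let the rate be $1-h-\epsilon$. Firstly, we show that for every $q$ and every fixed $\epsilon>0$ such that $q\epsilon$ is below a constant depending only on $b$ and $\rho$, with high probability $\lceil h/\epsilon\rceil\le L\le\lfloor h/\epsilon\rfloor+1$. This determines $L$ exactly unless $h/\epsilon$ is an integer. Secondly, for every fixed $0<\epsilon<1-h$ and with no restriction on $q$, we show that $L=O(1/\epsilon)$ with high probability, where the constant is independent of the field. Thirdly, for fixed $q$ we allow the gap to capacity to vanish. If the dimension of the code is $(m-r)(n-r)-g$, where $r=\lfloor\rho n\rfloor$ and $0\le g=o(mn)$, then with high probability $L=(1+o(1))\,hmn/(g+\log_q(mn))$.
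\end{abstract}

\section{Introduction}
A rank metric code is a set of $m\times n$ matrices over $\F_q$, in which the weight of an error is its rank. These codes go back to Delsarte \cite{dels} and Gabidulin \cite{gabi}, and they are used in network coding and in cryptography. A list decoder returns all codewords within rank distance $\rho n$ of the received matrix, and one wants this list to be short.

Suppose that $n\le m$ and $n/m\to b$. Ding \cite{ding} showed that the supremum of the rates at which $\F_q$-linear codes can have bounded lists is
\[(1-\rho)(1-b\rho)=1-h,\qquad\mbox{where } h:=\rho+b\rho-b\rho^2,\]
and that random $\F_q$-linear codes approach this capacity. The remaining question is how long their lists are at rate $1-h-\epsilon$.

\subsection{Known results}
The following are the results closest to ours. All bounds for random codes hold with high probability.
\begin{itemize}
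\item[(i)] For random $\F_q$-linear rank metric codes, Ding \cite{ding} obtained list size $q^{O(1/\epsilon)}$. Guruswami and Resch \cite{gr} reduced it to $C_{\rho,q}/\epsilon$ by adapting the method of Guruswami, H{\aa}stad and Kopparty \cite{ghk}. Their constant grows polynomially with $q$. Li and Wootters \cite{lw} proved the bound $h/\epsilon+2$ for $q=2$, by an argument which is specific to the binary field.
\item[(ii)] Ding asked for lower bounds on the list size of random rank metric codes. Li and Wootters \cite{lw} gave the lower bound $(1-h)/\epsilon-1$ for uniformly random codes. This result does not apply to linear codes.
\item[(iii)] Random Gabidulin codes reach the radius $1-R-\epsilon$ at rate $R$ with list size $O(1/\epsilon)$ \cite{gxyz,yz2}. These results require $n/m$ to be small in terms of $\epsilon$, so they do not cover a fixed ratio $b>0$ as $\epsilon\to0$.
\item[(iv)] In the Hamming metric, the list size of random linear codes is now known to be $H_q(\rho)/\epsilon+O_{q,\rho}(1)$, where $H_q$ is the $q$-ary entropy function. A lower bound was proved in \cite{glm}. Silas \cite{silas} improved it by one and obtained the upper bound $\lfloor H_q(\rho)/\epsilon\rfloor+1$ near capacity for $q\ge3$. Yuan and Zhu \cite{yz} also obtained an asymptotically optimal upper bound.
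\end{itemize}

\subsection{Our results}
Fix $0<b\le1$ and $0<\rho<1$. Let $L(C)$ be the largest list size of a random $\F_q$-linear code $C$. There is a constant $A=A(b,\rho)$ for which the following statements hold with high probability.
\begin{itemize}
\item[(i)] If the rate is $1-h-\epsilon>0$, with $\epsilon$ fixed and $0<\epsilon\le h/(Aq)$, then
\[\lceil h/\epsilon\rceil\le L(C)\le\lfloor h/\epsilon\rfloor+1\]
(Theorem \ref{main}). For $q\ge3$ this replaces the constant $C_{\rho,q}$ of \cite{gr} by the sharp constant $h$, and it also settles the additive term. To our knowledge the lower bound is new even for $q=2$.
\item[(ii)] For every fixed $0<\epsilon<1-h$ and every $q$, which may grow arbitrarily with $n$, we have $L(C)\le A/\epsilon$. The lower bound $\lceil h/\epsilon\rceil$ also holds for every $q$, provided that $\epsilon\le h/A$ (Theorem \ref{main}).
\item[(iii)] Let $q$ be fixed, $r=\lfloor\rho n\rfloor$ and $\dim C=(m-r)(n-r)-g$ with $0\le g=o(mn)$. Then
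\[L(C)=(1+o(1))\frac{hmn}{g+\log_q(mn)}\]
(Theorem \ref{small}). This includes codes exactly at capacity, where $g=0$. For $g\ge\log_q(mn)$ we determine $L(C)$ to within $\pm1$.
\end{itemize}
We do not determine the leading constant when $q$ is larger than a constant multiple of $1/\epsilon$.

As in \cite{ghk,gr}, we count the matrices of low rank in the span of random matrices of low rank. As in \cite{silas,yz}, the sharp constant comes from showing that linearly dependent lists are less likely than independent ones. Two further ingredients are needed. The first is a count of dependent lists which is uniform in $q$ and valid for lists of any length $o(mn)$. The second is a geometric argument which places every list of bounded dimension on a curve of bounded degree.

\subsection{Organization}
Section II fixes the notation. Section III counts linearly dependent tuples in a rank metric ball, and Section IV bounds the lists which lie in affine subspaces of bounded dimension. The main theorems are proved in Section V. Section VI contains two open problems.

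\section{Preliminary}
\subsection{Rank Metric Codes}
We use the following standard estimates, which follow from $\prod_{j\ge1}(1-q^{-j})>1/4$.
\begin{lem}\label{vol}{\rm(\cite{gy}; see also \cite[Section 2]{gr})}
For $0\le j\le\min\{m,n\}$, the number of matrices in $\F_q^{m\times n}$ of rank at most $j$ lies between $q^{j(m+n-j)}$ and $4q^{j(m+n-j)}$. In particular, a uniformly random matrix has rank at most $j$ with probability at most $4q^{-(m-j)(n-j)}$. It has full rank with probability at least $1/4$. The number of $j$-dimensional subspaces of $\F_q^m$ is at most $4q^{j(m-j)}$.
\end{lem}
From now on $b\in(0,1]$ and $\rho\in(0,1)$ are fixed, $n\le m$, $n\to\infty$ and $n/m\to b$. Put
\[N=mn,\qquad r=\lfloor\rho n\rfloor,\qquad v=r(m+n-r)=N-(m-r)(n-r)=(h+o(1))N.\]
Let $B\subseteq\F_q^{m\times n}$ be the set of matrices of rank at most $r$, and let $V=|B|$. Thus $q^v\le V\le4q^v$, and $B$ is closed under multiplication by scalars. Fix $\beta>0$ such that $\min\{r,n-r\}\ge\beta m$ for all large $n$.

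Constants, including those in $O(\cdot)$, depend only on $b$ and $\rho$. All estimates are stated for sufficiently large $n$ and are uniform in $q$, unless $q$ is declared to be fixed. ``With high probability'' means with probability $1-o(1)$.

\subsection{List Decoding}
\begin{defn}
The list size of a linear code $C\subseteq\F_q^{m\times n}$ is $L(C):=\max_Y|(Y+C)\cap B|$. Thus $C$ is $(\rho,L)$-list decodable if and only if $L\ge L(C)$.
\end{defn}
A random linear code of dimension $k$ is a uniformly random $k$-dimensional $\F_q$-subspace of $\F_q^{m\times n}$. We always assume that $k\to\infty$ and $k\le N-v$, and we put $t=N-k$. A uniformly random linear map $H:\F_q^{m\times n}\to\F_q^t$ is onto except with probability at most $q^{-k}$. Conditioned on this event, its kernel is a random linear code of dimension $k$. Hence we may take $C=\ker H$ in all proofs. Then
\begin{equation}\label{contain}
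\Pr[W\subseteq C]=q^{-t\dim W}
\end{equation}
for every subspace $W$, and $L(C)$ is the largest number of matrices $E\in B$ with a common syndrome $H(E)$. Define
\[\mu=Vq^{-t}\le4,\qquad\lambda_\ell=\frac{q^t\mu^\ell}{\ell!}.\]
If the syndromes were independent, $\lambda_\ell$ would be roughly the expected number of $\ell$-subsets of $B$ with a common syndrome. Since $\ell^\ell\le3^\ell\ell!$, we have
\begin{equation}\label{stirling}
(\ell/\mu)^\ell\le3^\ell q^t/\lambda_\ell .
\end{equation}

\section{Linear Dependencies in a Rank Metric Ball}
In this section we bound the number of linearly dependent tuples of matrices from $B$. We begin with the intersection of two balls. The sampling used in the proof is taken from \cite[Lemma 4.1]{gr}.

\begin{lem}\label{inter}
There is a constant $\gamma>0$ such that, for every matrix $M$ and a uniformly random $E\in B$,
\[\Pr[E+M\in B]\le q^{-\gamma m\rank M}.\]
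\end{lem}
\begin{proof}
Assume that $M\ne0$ and put $j=\min\{\rank M,m-r\}\ge\beta\rank M$. Choose a uniformly random $r$-dimensional subspace $U\subseteq\F_q^m$, and then a matrix $E'$ whose columns are independent and uniform in $U$. By Lemma \ref{vol}, every element of $B$ is obtained with probability at least $q^{-v}/4\ge1/(4V)$. Hence $\Pr[E+M\in B]\le4\Pr[E'+M\in B]$.

Let $i$ be the dimension of the image of the column space of $M$ in $\F_q^m/U$. The space $U$ is the kernel of a uniform $(m-r)\times m$ matrix conditioned to have full rank. Without the conditioning, this matrix maps $j$ independent columns of $M$ to a uniform $(m-r)\times j$ matrix. Lemma \ref{vol} therefore gives
\[\Pr[i\le j/2]\le16q^{-(m-r)j/4}.\]
Now fix $U$. After a change of basis in $\F_q^m$, the matrix $E'+M$ has $r$ independent uniform rows, and $m-r$ fixed rows which span a space of dimension $i$. Its rank is at most $r$ only if $i\le r$ and the random rows have rank at most $r-i$ modulo that space. This has probability at most $4q^{-i(n-r)}$. Altogether
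\[\Pr[E+M\in B]\le80q^{-(n-r)j/4}\le80q^{-\beta^2m(\rank M)/4},\]
and we may take $\gamma=\beta^2/5$.
\end{proof}

The next notion takes the place of the increasing sequences of \cite{ghk}. For $a\in\F_q^d$ and a tuple of matrices $E=(E_1,\dots,E_d)$, write $a\cdot E=\sum_ia_iE_i$. The unit vectors of $\F_q^d$ are denoted by $e_1,\dots,e_d$.

\begin{defn}
A set of $s$ vectors in $\F_q^d$ is doubly independent if the $s\times d$ matrix with these rows has two nonsingular $s\times s$ submatrices on disjoint sets of columns.
\end{defn}

\begin{lem}\label{energy}
There is a constant $0<c<1$ with the following property. If $S\subseteq\F_q^d$ is a doubly independent set of size $s$ and $E$ is uniform in $B^d$, then
\[\Pr[a\cdot E\in B\mbox{ for all }a\in S]\le q^{-csN}.\]
\end{lem}
\begin{proof}
For independent uniform $M_1,\dots,M_4\in B$, put $\theta=\Pr[M_1+M_2-M_3\in B]$, so that $\Pr[M_1+M_2=M_3+M_4]=\theta/V$. We distinguish whether or not $\rank(M_1+M_2)\le r/2$. Lemmas \ref{vol} and \ref{inter} give
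\[\theta\le4q^{-(m+n-2r)r/2}+q^{-\gamma mr/2}\le q^{-2cN}\]
for a suitable constant $c$.

Let $I_1,I_2$ be the two sets of columns for $S$, and condition on all $E_i$ with $i\notin I_1\cup I_2$. Then $(a\cdot E)_{a\in S}$ equals $G_1+G_2$ plus a fixed tuple. Here $G_1$ and $G_2$ are independent, and each is the image of a uniform element of $B^s$ under an invertible linear map. Let $f_1,f_2$ be their probability mass functions, which are even. By invertibility, $\|f_1*f_1\|_2^2=\|f_2*f_2\|_2^2=(\theta/V)^s$. Hence
\[\|f_1*f_2\|_2^2=\langle f_1*f_1,f_2*f_2\rangle\le(\theta/V)^s.\]
By the Cauchy--Schwarz inequality, $G_1+G_2$ lies in a given translate of $B^s$ with probability at most $V^{s/2}\|f_1*f_2\|_2\le\theta^{s/2}$.
\end{proof}

\begin{lem}\label{core}
Let $\cA\subseteq\F_q^d$, and let $s$ be the largest size of a doubly independent subset of $\cA$. There is a subspace $F$, spanned by $s$ elements of $\cA$ and $2s$ unit vectors, such that $\cA\subseteq\bigcup_{j=1}^d(F+\langle e_j\rangle)$. In particular $|\cA|\le dq^{3s+1}$.
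\end{lem}
\begin{proof}
Let $S\subseteq\cA$ be doubly independent of size $s$, with column sets $I_1,I_2$. Let $F$ be spanned by $S$ and the $e_i$ with $i\in I_1\cup I_2$. Given $a\in\cA$, subtract linear combinations of $S$ from $a$ to obtain a vector $a'$ which vanishes on $I_1$ and a vector $a''$ which vanishes on $I_2$. Suppose that both have at least two nonzero entries outside $I_1\cup I_2$. Then there are distinct $i,j\notin I_1\cup I_2$ with $a'_i\ne0$ and $a''_j\ne0$. The column sets $I_1\cup\{i\}$ and $I_2\cup\{j\}$ show that $S\cup\{a\}$ is doubly independent of size $s+1$, a contradiction. So $a'$ or $a''$ lies in some $F+\langle e_j\rangle$, and hence so does $a$.
\end{proof}

We now fix the constants
\[s_0=\lceil3/c\rceil,\qquad d_0=3s_0+2,\qquad A_0=2d_0+16/\gamma .\]

\begin{defn}
A $(p,\nu)$-configuration is an ordered $p$-tuple of nonzero, pairwise non-proportional matrices from $B$ whose span has dimension $p-\nu$. For $Q\ge1$, it is $Q$-thin if every subspace of dimension at most $d_0$ contains at most $Q$ of its entries.
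\end{defn}

The following proposition shows that one dependency saves a factor $q^{cN}$, and that many dependencies save more than a full factor $V$.

\begin{prop}\label{count}
Let $p=o(N)$ and $\nu\ge1$.
\begin{itemize}
\item[(i)] The number of $(p,\nu)$-configurations is at most $p^\nu V^{p-\nu}q^{-cN+O(p)}$.
\item[(ii)] If $\nu\ge A_0Q$, then the number of $Q$-thin $(p,\nu)$-configurations is at most
\[p^\nu V^{p-\nu-1}q^{O(p)}\left(q^{-N}+q^{-\gamma m\nu/(8Q)}\right).\]
\end{itemize}
\end{prop}
\begin{proof}
Put $d=p-\nu\ge1$. To each configuration attach a basis $E=(E_1,\dots,E_d)$ of its span, in which $E_1$ is a nonzero element of the span of least rank and $E_2,\dots,E_d$ are entries of the configuration, in their original order. Then $E\in B^d$. Let $\cA(E)=\{a\in\F_q^d:a\cdot E\in B\}$, and let $s(E)$ be the largest size of a doubly independent subset of $\cA(E)$.

Given $E$, the configuration is determined by the set of positions of $E_2,\dots,E_d$ and by $\nu+1$ elements of $\cA(E)$. By Lemma \ref{core}, the number of configurations attached to $E$ is at most
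\begin{equation}\label{fibre}
2^p\left(dq^{3s(E)+1}\right)^{\nu+1}\le p^\nu q^{(3s(E)+3)p}.
\end{equation}
By Lemma \ref{energy}, at most $V^dq^{sp-csN}$ tuples $E\in B^d$ have $s(E)=s$. So for every $s_1\ge1$, the number of configurations with $s(E)\ge s_1$ is at most
\begin{equation}\label{tail}
p^\nu V^d\sum_{s\ge s_1}q^{-s(cN-7p)}\le2p^\nu V^dq^{-s_1(cN-7p)}.
\end{equation}

(i) The coordinate vectors of the $p>d$ entries are nonzero and pairwise non-proportional, so one of them has at least two nonzero coordinates. Thus $s(E)\ge1$, and (\ref{tail}) applies with $s_1=1$.

(ii) By (\ref{tail}), at most $p^\nu V^dq^{-2N}\le p^\nu V^{d-1}q^{-N}$ configurations have $s(E)>s_0$. Consider a $Q$-thin configuration with $s(E)\le s_0$. Apply Lemma \ref{core} to $\cA(E)$, and enlarge $F$ by $e_1$. Since $\cA(E)$ contains all unit vectors, $F$ has a basis $f_1=e_1,f_2,\dots,f_u$ in $\cA(E)$, where $u\le d_0-1$. Complete it to a basis of $\F_q^d$ by unit vectors $e_j$, $j\in J$. Note that $1\notin J$.

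Each of the $p$ coordinate vectors lies in some $F+\langle e_j\rangle$, and each such space contains at most $Q$ of them. The $u$ indices $j\notin J$ account for at most $d_0Q$ coordinate vectors, including all those in $F$. Call $j\in J$ \emph{rich} if $(F+\langle e_j\rangle)\setminus F$ contains at least two coordinate vectors. If there are $w$ rich indices, then $p\le d_0Q+wQ+d$. Hence
\[w\ge\nu/Q-d_0\ge\nu/(2Q)\ge8/\gamma .\]
If $j$ is rich, then one of its coordinate vectors is not a multiple of $e_j$. So there is a nonzero $f\in F$ with $E_j+f\cdot E\in B$. Moreover $\rank(f\cdot E)\ge z:=\rank E_1\ge1$, by the choice of $E_1$.

We now count the possible $E$. There are $q^{O(p)}$ choices for $f_2,\dots,f_u$, the set $J$ and the set of rich indices. After these choices, $E$ is determined by $E_1$, the matrices $f_2\cdot E,\dots,f_u\cdot E\in B$, and the $E_j$ with $j\in J$. There are at most $q^{2mz}$ matrices $E_1$ of rank $z$, and at most $V^{u-1}$ choices for the other $f_i\cdot E$. These determine $f\cdot E$ for all $f\in F$. By Lemma \ref{inter}, each $E_j$ with $j$ rich then has at most $q^{d_0}Vq^{-\gamma mz}\le Vq^{-\gamma mz/2}$ possible values. Every other $E_j$ with $j\in J$ has at most $V$. Since
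\[\sum_{z\ge1}q^{2mz-\gamma mzw/2}\le2q^{-\gamma mw/4}\le2q^{-\gamma m\nu/(8Q)},\]
there are at most $V^{d-1}q^{O(p)-\gamma m\nu/(8Q)}$ possible $E$. Multiplying by (\ref{fibre}) proves (ii).
\end{proof}

\section{Lists of Bounded Dimension}
To apply Proposition \ref{count}(ii) to a code, we must bound the part of a list which lies in a subspace of dimension $d_0$.

\begin{defn}
A linear code $C$ is $Q$-thin if $|(Y+W)\cap B|\le Q$ for every matrix $Y$ and every subspace $W\subseteq C$ of dimension at most $d_0$.
\end{defn}
Every linear code is $q^{d_0}$-thin, which suffices when $q$ is fixed. In this section we obtain a bound that does not grow with $q$. Throughout the section, $0<\epsilon<1-h$ is fixed and $k=\lfloor(1-h-\epsilon)N\rfloor$. Let $K$ be the algebraic closure of $\F_q$. For a tuple $X=(X_1,\dots,X_d)$ of matrices over $\F_q$ and $x\in K^d$, let $X(x)$ be the linear combination of $X_1,\dots,X_d$ with coefficient vector $x$. Its rank is taken over $K$.

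\begin{lem}\label{expose}
There is a constant $\eta>0$ with the following property. Let $1\le d\le d_0$, let $x_1,\dots,x_d$ be a basis of $K^d$, and let $X$ be uniform in $(\F_q^{m\times n})^d$.
\begin{itemize}
\item[(i)] For every integer $0\le w\le n$,
\[\Pr[\rank X(x_i)\le w\mbox{ for }1\le i\le d]\le q^{-d(m-w)(n-w)+O(m)}.\]
\item[(ii)] If $x_0=x_1+\dots+x_s$ with $2\le s\le d$, then
\[\Pr[\rank X(x_i)\le r+\eta n\mbox{ for }0\le i\le d]\le q^{-d(m-r)(n-r)+O(m)}.\]
\end{itemize}
\end{lem}
\begin{proof}
Reveal $X$ in $m$ steps, where step $j$ reveals the $j$th rows of $X_1,\dots,X_d$. These rows form a uniform vector of $\F_q^{dn}$. Such a vector satisfies $u$ independent $K$-linear conditions with probability at most $q^{-u}$, because vectors of $\F_q^{dn}$ which are independent over $\F_q$ remain independent over $K$. Let $y_i$ be the $j$th row of $X(x_i)$, and let $R_i'$ be the span of its earlier rows. The map $(y_1,\dots,y_d)$ is a system of linear coordinates on $K^{dn}$. When bounding the probability of an event, it suffices to consider histories which can be completed to an outcome in that event.

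(i) If $\rank X(x_i)\le w$, then there is a set $S_i$ of exactly $m-w$ steps at which $y_i\in R_i'$. There are $2^{O(m)}$ choices for these sets. Fix them, and put $I_j=\{i:j\in S_i\}$. Since $\dim R_i'\le w$, step $j$ imposes at least $|I_j|(n-w)$ independent conditions. Summing over $j$ gives (i).

(ii) Put $w=r+\lfloor\eta n\rfloor$ and $w'=r+\lfloor\alpha n\rfloor$, where $0<\eta<\alpha<1-\rho$ will be chosen below. Let $R_i$ be the row space of $X(x_i)$. We split the event into two cases.

Suppose first that $\dim(R_1+R_2)\le w'$. Then the $2m\times n$ matrix obtained by placing $X(x_1)$ above $X(x_2)$ has rank at most $w'$. Apply the argument of (i), with columns in place of rows, to this matrix and to $X(x_3),\dots,X(x_d)$. The probability of this case is at most $q^{-u_1+O(m)}$, where
\[u_1=(2m-w')(n-w')+(d-2)(m-w)(n-w).\]

Suppose next that $\dim(R_1+R_2)>w'$. Fix sets $S_0,\dots,S_d$ and define $I_j$ as in (i). If $I_j$ does not contain $\{0,\dots,s\}$, then the $x_i$ with $i\in I_j$ are independent, so step $j$ imposes at least $|I_j|(n-w)$ conditions. Otherwise, the conditions $y_i\in R_i'$ for $i\in I_j\setminus\{0\}$ have codimension at least
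\[(|I_j|-1)(n-w)+(w-\dim R_1')+(w-\dim R_2').\]
On their solution space in $K^{dn}$, the vector $y_0=y_1+\dots+y_s$ takes all values in $R_1'+R_2'$. So the condition $y_0\in R_0'$ increases the codimension by at least $\dim(R_1'+R_2')-w$. Furthermore,
\[\dim(R_1'+R_2')+(w-\dim R_1')+(w-\dim R_2')\ge\dim(R_1+R_2)>w'.\]
Thus such a step imposes at least $|I_j|(n-w)-(n-w')$ conditions. There are at most $|S_0|=m-w$ such steps, and $\sum_j|I_j|=(d+1)(m-w)$. The probability of this case is therefore at most $q^{-u_2+O(m)}$, where
\[u_2=d(m-w)(n-w)+(m-w)(w'-w).\]

It remains to choose $\alpha$ and $\eta$. We have $(2m-r)(n-r)=2(m-r)(n-r)+r(n-r)$ and $r(n-r)\ge\beta^2N$. Hence for a small constant $\alpha$,
\[(2m-w')(n-w')\ge2(m-r)(n-r)+\beta^2N/2.\]
For small $\eta$ we also have $(m-w)(w'-w)\ge\alpha\beta N/4$, and always $(m-w)(n-w)\ge(m-r)(n-r)-2\eta N$. So a sufficiently small constant $\eta$ gives $u_1,u_2\ge d(m-r)(n-r)$ for all $2\le d\le d_0$.
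\end{proof}

\begin{lem}\label{points}
Let $d=d_0$. For any fixed choice of the points below, each of the following events has probability at most $q^{-\epsilon N/3}$.
\begin{itemize}
\item[(i)] The code $C$ contains linearly independent $X_1,\dots,X_d$ with $\rank X(x)\le r+\epsilon n/4$ at a given point $x\in\PP^{d-1}(K)$.
\item[(ii)] The code $C$ contains linearly independent $X_1,\dots,X_d$ with $\rank X(x)\le r+\eta n$ at each of $d+1$ given distinct points $x\in\PP^{d-1}(K)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Omega$ be the set of all Frobenius conjugates over $\F_q$ of the given points. Since $X$ has entries in $\F_q$, the rank bound holds on all of $\Omega$. The span of $\Omega$ in $K^d$ is stable under Frobenius, so it has a basis in $\F_q^d$, say of size $d'\ge1$. Replace $X$ by its values at this basis. We obtain $d'$ linearly independent codewords, and $\Omega$ now spans $K^{d'}$.

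In case (i), choose a basis of $K^{d'}$ from $\Omega$ and apply Lemma \ref{expose}(i) with $w=r+\lfloor\epsilon n/4\rfloor\le n$. Here $(m-w)(n-w)\ge(m-r)(n-r)-\epsilon N/2$. In case (ii), the given points contain a minimal dependent set, which has at least three elements. Choose its representatives so that $x_0=x_1+\dots+x_s$, extend $x_1,\dots,x_s$ to a basis from $\Omega$, and apply Lemma \ref{expose}(ii).

By (\ref{contain}), in both cases the expected number of such $d'$-tuples in $C$ is at most
\[q^{d'(k-(m-r)(n-r)+\epsilon N/2)+O(m)}.\]
The lemma follows because $k=(m-r)(n-r)-\epsilon N+o(N)$.
\end{proof}

The next proof uses points at infinity and vanishing multiplicities, in the spirit of the polynomial method for Kakeya sets \cite{dvir,dkss}.

\begin{thm}\label{thin}
There is a constant $A_1=A_1(b,\rho)$ such that, for every fixed $0<\epsilon<1-h$ and every prime power $q=q(n)$, a random linear code of dimension $\lfloor(1-h-\epsilon)N\rfloor$ is with high probability $Q$-thin, where $Q=A_1\min\{q,1/\epsilon\}$.
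\end{thm}
\begin{proof}
Put $d=d_0$, and fix an integer $D$ with $(1+\eta)^D>(D+1)^d$. Regard $K^d$ as the affine part of $\PP^d(K)$, and identify the hyperplane at infinity with $\PP^{d-1}(K)$.

Define a family $\cG$ of irreducible varieties as follows. Start with $\PP^d(K)$. Whenever $\Gamma\in\cG$ has dimension at least $2$ and $f$ is a form of degree $D$ over $\F_q$ which does not vanish identically on $\Gamma$, add all irreducible components of $\Gamma\cap\{f=0\}$ that are not contained in the hyperplane at infinity. These components have dimension $\dim\Gamma-1$, and by B\'ezout's theorem their degrees sum to at most $D\deg\Gamma$. Hence $|\cG|\le q^{O(1)}$.

Every curve in $\cG$ has a point at infinity, and we fix one. Every other member of $\cG$ has infinitely many, and we fix $d+1$ of them. These choices do not depend on $C$. By the union bound, with high probability none of the corresponding events of Lemma \ref{points} occurs. We show that $C$ is then $Q$-thin.

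It suffices to consider subspaces of $C$ of dimension exactly $d$. Let $X_1,\dots,X_d\in C$ be linearly independent, let $Y$ be any matrix, and put
\[M(a)=Y+X(a),\qquad P=\{a\in\F_q^d:\rank M(a)\le r\}.\]
For $\Gamma\in\cG$, let $w(\Gamma)$ be the largest rank of $M$ on the affine part of $\Gamma$. The minors of order $w(\Gamma)+1$ of $a_0Y+X(a)$ vanish on this dense subset of $\Gamma$, and hence also at the points of $\Gamma$ at infinity. Therefore
\begin{equation}\label{generic}
w(\Gamma)>r+\epsilon n/4\ \mbox{ if }\dim\Gamma=1,\qquad w(\Gamma)>r+\eta n\ \mbox{ if }\dim\Gamma\ge2.
\end{equation}

We claim that if $\dim\Gamma\ge2$, then some polynomial over $\F_q$ of degree at most $D$ vanishes on $P\cap\Gamma$ but not on the whole affine part of $\Gamma$. Suppose not. Vanishing on $P\cap\Gamma$ is a system of linear equations over $\F_q$, so there is no such polynomial over $K$ either. Let $O_j$ be the space of functions on the affine part of $\Gamma$ given by polynomials over $K$ of degree at most $j$. For $1\le j\le D$, restriction of $O_j$ to $P\cap\Gamma$ is injective. Hence restriction to a suitable set of $\dim O_j$ points of $P\cap\Gamma$ is already injective.

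Take $w=w(\Gamma)$ rows of $M$ which are independent at some affine point of $\Gamma$, and hence on a dense open subset of $\Gamma$. Their combinations with coefficients in $O_{j-1}$ form a subspace of $O_j^n$ of dimension $w\dim O_{j-1}$. At a point $a\in P\cap\Gamma$, all these combinations take values in the row space of $M(a)$, which has dimension at most $r$. Evaluating at the chosen points gives
\[w\dim O_{j-1}\le r\dim O_j\qquad(1\le j\le D).\]
Together with (\ref{generic}), this yields $(1+\eta)^D\le(w/r)^D\le\dim O_D\le(D+1)^d$. This contradiction proves the claim.

Apply the claim repeatedly, starting from $\PP^d(K)$ and homogenizing each polynomial to degree $D$. We find that $P$ is covered by curves from $\cG$ of total degree at most $D^{d-1}$. Let $\Gamma$ be one of them. Some affine coordinate is nonconstant on $\Gamma$, and it takes each value at most $\deg\Gamma$ times. So $|P\cap\Gamma|\le q\deg\Gamma$.

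Next, let $w=w(\Gamma)$ and choose a minor of order $w$ of $M$ which does not vanish identically on $\Gamma$. It has degree at most $w$. It vanishes to order at least $w-r$ at each $a\in P$, because after constant row operations $w-r$ of its rows vanish at $a$. By B\'ezout's theorem, $(w-r)|P\cap\Gamma|\le w\deg\Gamma$. Now $w\le n$ and (\ref{generic}) give $|P\cap\Gamma|\le(4/\epsilon)\deg\Gamma$. The theorem follows with $A_1=4D^{d_0-1}$.
\end{proof}

\section{Random $\F_q$-linear Rank Metric Codes}
We now show that the list size is governed by $\lambda_\ell$. The lower bound is a second moment argument, a method used for list sizes in the Hamming metric by Guruswami and Narayanan \cite{gn}. Put $\kappa=c/2$.

\begin{prop}\label{moments}
Let $C$ be a random linear code of dimension $k\le N-v$, where $k\to\infty$, and let $\ell=o(N)$ be a positive integer.
\begin{itemize}
\item[(i)] If $Q\ge1$ is bounded as $n\to\infty$ and $\kappa\ell\ge A_0Q$, then
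\[\Pr[C\mbox{ is $Q$-thin and }L(C)\ge\ell]\le\lambda_\ell+\frac{\mu}{\ell-1}+o(1).\]
\item[(ii)] If $\kappa\ell\ge2d_0A_0$, then
\[\Pr[L(C)<\ell]\le\frac{2q\exp(2\sqrt{\mu\ell})}{\lambda_\ell}+o(1).\]
\end{itemize}
\end{prop}
\begin{proof}
In both parts $\ell>4\ge\mu$. Put $\delta_Q=q^{-N}+q^{-\gamma\kappa m\ell/(8Q)}$. Since $\ell=o(N)$ and $m\to\infty$, for bounded $Q$ we have
\begin{equation}\label{negl}
q^{-cN/2+O(\ell)}=o(1),\qquad q^{O(\ell)}\delta_Q=o(1).
\end{equation}
The sums below have at most $(\ell+1)^2$ terms, and this factor is absorbed in $q^{O(\ell)}$.

(i) We may assume that $\lambda_\ell\le1$. The expected number of nonzero elements of $B\cap C$ is at most $\mu$. So $\ell$ elements of $B$ have syndrome zero with probability at most $\mu/(\ell-1)$.

Distinct matrices with the same nonzero syndrome are nonzero and pairwise non-proportional. If $C$ is $Q$-thin, then each of the $\ell!$ orderings of $\ell$ such matrices from $B$ is a $Q$-thin $(\ell,\nu)$-configuration for some $\nu\ge0$. The differences of the entries of an $(\ell,\nu)$-configuration span a space of dimension at least $\ell-\nu-1$. By (\ref{contain}), the entries have a common syndrome with probability at most $q^{-t(\ell-\nu-1)}$. We take a union bound over the unordered sets.

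The sets with $\nu=0$ contribute at most $V^\ell q^{-t(\ell-1)}/\ell!=\lambda_\ell$. For $1\le\nu\le\kappa\ell$, Proposition \ref{count}(i) and (\ref{stirling}) bound the contribution by
\[\lambda_\ell(\ell/\mu)^\nu q^{-cN+O(\ell)}\le\lambda_\ell^{1-\kappa}q^{\kappa N-cN+O(\ell)}\le q^{-cN/2+O(\ell)}.\]
For $\kappa\ell<\nu<\ell$, Proposition \ref{count}(ii) bounds it by
\[\frac{\ell^\nu}{\ell!}\,\mu^{\ell-\nu-1}q^{O(\ell)}\delta_Q\le q^{O(\ell)}\delta_Q.\]
Part (i) now follows from (\ref{negl}).

(ii) We may assume that $\lambda_\ell\ge1$. Let $Z$ be the number of linearly independent tuples $T\in B^\ell$ whose entries have a common syndrome. If $Z>0$, then $L(C)\ge\ell$. There are at least $(V-q^\ell)^\ell=(1-o(1))V^\ell$ independent tuples, so
\[\EE Z=(1-o(1))Z_0,\qquad\mbox{where }Z_0=V^\ell q^{-t(\ell-1)}.\]

We estimate $\EE Z^2/Z_0^2$ by summing over pairs $(T,T')$ of independent tuples. Let $i$ be the number of entries of $T'$ which are proportional to an entry of $T$. Delete them from $T'$ and append the rest to $T$. The result is a $(2\ell-i,\nu)$-configuration for some $\nu\ge0$ with $i+\nu\le\ell$. It is $2d_0$-thin, because $T$ and $T'$ are each independent. The pair can be recovered from the configuration in at most $\binom{\ell}{i}^2i!\,(q-1)^i$ ways, where the last factor counts the constants of proportionality.

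Let $S$ be the span of $T$ and $T'$. Let $W$ be the span of the differences within $T$ and within $T'$, and put $u=\dim(S/W)$. In $S/W$ all entries of $T$ are equal, and so are all entries of $T'$. This gives the following facts.
\begin{itemize}
\item Always $u\le2$.
\item If $i\ge1$, then $u\le1$. Moreover $u=0$ unless the $i$ constants of proportionality are equal.
\item If $i+\nu=\ell$, then $S$ is spanned by $T$, so $u\le1$.
\end{itemize}
By (\ref{contain}), the pair contributes
\[Z_0^{-2}q^{-t(2\ell-i-\nu-u)}=V^{-(2\ell-i-\nu)}\mu^{-(i+\nu)}q^{-t(2-u)}.\]
Put $\omega_0=1$ and $\omega_i=\binom{\ell}{i}^2i!\,\mu^{-i}q^{-t}$ for $1\le i\le\ell$. Substituting $j=\ell-i$, we get
\[\omega:=\sum_{i=1}^\ell\omega_i=\frac1{\lambda_\ell}\sum_{j=0}^{\ell-1}\binom{\ell}{j}\frac{\mu^j}{j!}\le\frac1{\lambda_\ell}\sum_{j\ge0}\frac{(\mu\ell)^j}{(j!)^2}\le\frac{\exp(2\sqrt{\mu\ell})}{\lambda_\ell}.\]

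The pairs with $\nu=0$ and $i=0$ contribute at most $1$. Those with $\nu=0$ and a given $i\ge1$ contribute at most $(q-1+q^{i-t})\omega_i\le q\omega_i$.

For given $i$ and $1\le\nu\le\kappa\ell$, Proposition \ref{count}(i) and (\ref{stirling}) bound the contribution by
\[\omega_i(\ell/\mu)^\nu q^{-cN+O(\ell)}\le\omega_iq^{-cN/2+O(\ell)}.\]

For given $i$ and $\nu>\kappa\ell$, we use Proposition \ref{count}(ii) with $Q=2d_0$. If $i+\nu\le\ell-1$, the contribution is at most
\[q^{O(\ell)}\delta_{2d_0}V^{-1}(\ell/\mu)^{\ell-1},\]
and (\ref{stirling}) gives $(\ell/\mu)^{\ell-1}\le3^\ell q^t\mu=3^\ell V$. If $i+\nu=\ell$, then $u\le1$ and the contribution is at most
\[q^{O(\ell)}\delta_{2d_0}V^{-1}(\ell/\mu)^\ell q^{-t},\]
where $(\ell/\mu)^\ell q^{-t}\le3^\ell$. In both cases it is at most $q^{O(\ell)}\delta_{2d_0}$.

By (\ref{negl}), we obtain $\EE Z^2/Z_0^2\le1+q\omega+o(1)(1+\omega)$. Chebyshev's inequality now gives $\Pr[Z=0]\le\EE Z^2/(\EE Z)^2-1\le2q\omega+o(1)$.
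\end{proof}

We can now state the main theorem.

\begin{thm}\label{main}
Let $0<b\le1$, $0<\rho<1$ and $h=\rho+b\rho-b\rho^2$. There is a constant $A=A(b,\rho)$ with the following property. Fix $0<\epsilon<1-h$. Let $n\le m$ with $n/m\to b$, let $q=q(n)$ be any prime power, and let $C\subseteq\F_q^{m\times n}$ be a random $\F_q$-linear code of dimension $\lfloor(1-h-\epsilon)mn\rfloor$. Then with high probability:
\begin{itemize}
\item[(1)] $L(C)\le\max\{\lfloor h/\epsilon\rfloor+1,\ A\min\{q,1/\epsilon\}\}\le A/\epsilon$;
\item[(2)] $L(C)\ge\lceil h/\epsilon\rceil$, provided that $\epsilon\le h/A$.
\end{itemize}
In particular, if $\epsilon\le h/(Aq)$, then with high probability $\lceil h/\epsilon\rceil\le L(C)\le\lfloor h/\epsilon\rfloor+1$, and the two bounds coincide unless $h/\epsilon$ is an integer.
\end{thm}
\begin{proof}
Put $A=A_0\max\{A_1,2d_0\}/\kappa$. We have $\mu=q^{-(\epsilon+o(1))N}$, and for bounded $\ell$,
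\begin{equation}\label{lam}
\log_q\lambda_\ell=(h-(\ell-1)\epsilon+o(1))N.
\end{equation}

(1) By Theorem \ref{thin}, with high probability $C$ is $Q$-thin for $Q=A_1\min\{q,1/\epsilon\}$. Let $\ell$ be the least integer exceeding the maximum in (1). Then $Q$ and $\ell$ are bounded, $\kappa\ell\ge A_0Q$, and $\ell-1\ge\lfloor h/\epsilon\rfloor+1>h/\epsilon$. So $\lambda_\ell\to0$ by (\ref{lam}), and Proposition \ref{moments}(i) shows that $L(C)<\ell$ with high probability. The second inequality holds because $h/\epsilon+1<1/\epsilon$.

(2) Let $\ell=\lceil h/\epsilon\rceil\ge A$. Then $\kappa\ell\ge2d_0A_0$ and $\ell-1<h/\epsilon$. So $q/\lambda_\ell\to0$ by (\ref{lam}), and Proposition \ref{moments}(ii) applies.
\end{proof}

Proposition \ref{moments} allows $\ell$ to grow with $n$. We use this to follow the list size all the way to capacity.

\begin{thm}\label{small}
Let $0<b\le1$, $0<\rho<1$ and $q$ be fixed, and let $n\le m$ with $n/m\to b$. Let $C\subseteq\F_q^{m\times n}$ be a random $\F_q$-linear code of dimension $(m-r)(n-r)-g$, where $0\le g=o(mn)$ is an integer. Let $\ell_0$ be the largest $\ell$ with $\lambda_\ell\ge1$. Then with high probability
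\[\ell_0-1-\lfloor2\sqrt{\mu\ell_0}\rfloor\le L(C)\le\ell_0+1\qquad\mbox{and}\qquad L(C)=(1+o(1))\frac{hmn}{g+\log_q(mn)}.\]
If $g\ge\log_q(mn)$, then $|L(C)-\ell_0|\le1$ with high probability.
\end{thm}
\begin{proof}
Here $t=v+g$ and $q^{-g}\le\mu\le4q^{-g}$, so
\[\log_q\lambda_\ell=(h+o(1))N-\ell\,(g+\log_q\ell+O(1)).\]
Put $G=g+\log_qN$, so that $G\to\infty$ and $G=o(N)$. For fixed $x>0$ and $\ell=\lfloor xhN/G\rfloor$, we have $g+\log_q\ell=(1+o(1))G$. Hence $\log_q\lambda_\ell=(1-x+o(1))hN$. Moreover $\lambda_{\ell+1}/\lambda_\ell=\mu/(\ell+1)$, so $\lambda_\ell$ decreases for $\ell\ge4$. It follows that $\ell_0=(1+o(1))hN/G$. In particular $\ell_0\to\infty$ and $\ell_0=o(N)$.

Every linear code is $q^{d_0}$-thin, and $\lambda_{\ell_0+2}<\mu/(\ell_0+2)\to0$. Proposition \ref{moments}(i) with $Q=q^{d_0}$ and $\ell=\ell_0+2$ gives the upper bound.

For the lower bound, put $j=1+\lfloor2\sqrt{\mu\ell_0}\rfloor$ and $\ell=\ell_0-j=(1-o(1))\ell_0$. Then $\lambda_\ell\ge(\ell/4)^j$ and $\exp(2\sqrt{\mu\ell})\le3^j$. By Proposition \ref{moments}(ii),
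\[\Pr[L(C)<\ell]\le2q(12/\ell)^j+o(1)=o(1).\]
Finally, if $g\ge\log_qN$, then $\mu\ell_0\le4\ell_0/N\to0$, so $j=1$ for large $n$.
\end{proof}

\begin{rem}
For $g=0$ the list size is $(1+o(1))\ln V/\ln\ln V$, which is the maximum load of $V$ balls thrown independently into $V$ bins. For $q=2$, an upper bound of this order on the expected list size also follows from the work of Jaber, Kumar and Zuckerman on linear hashing \cite{jkz}.
\end{rem}

\section{Conclusion}
We have studied the list size of random $\F_q$-linear rank metric codes for a fixed radius and a fixed positive limit of $n/m$. With high probability: (1) Over each fixed field, the list size at a small fixed gap $\epsilon$ is $\lfloor h/\epsilon\rfloor+1$, or possibly one less if $h/\epsilon$ is an integer. (2) Over all fields, it is $\Theta(1/\epsilon)$ for small fixed $\epsilon$, with constants independent of $q$. (3) Over each fixed field, its asymptotic value is given by Theorem \ref{small} for every vanishing gap, including the gap zero.

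Two problems remain open.
\begin{itemize}
\item[(1)] Does the upper bound $\lfloor h/\epsilon\rfloor+1$ hold for all $q$ and $\epsilon$? Our proof needs $q\epsilon$ to be small, so that only a small fraction of a list can lie on a curve of bounded degree.
\item[(2)] For fixed $b>0$ and $\epsilon\to0$, are there rank metric codes of rate $1-h-\epsilon$ with list size $o(1/\epsilon)$? By Theorem \ref{main}(2), almost no linear code has this property.
\end{itemize}

\end{document}
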